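\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newtheorem*{coveragain}{Theorem~\ref{thm:cover}}
\newtheorem*{vcagain}{Theorem~\ref{thm:vc}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\loss}{loss}

\begin{document}

\title{A short proof of the hemisphere covering theorem via the KKM lemma}
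\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds on list replicability typically come from theorems that force the sets of a cover to overlap. Blondal, Hatami, Hatami, Lalov, and Tretiak obtained several tight bounds from one such theorem: an open cover of the $d$-sphere by subsets of open hemispheres covers some point at least $d+1$ times. Their proof builds a self-map of the sphere from a partition of unity, shows that it is surjective by the Borsuk--Ulam theorem, and then computes the measure of its image.

We give a shorter proof that works with the sets themselves. The cones over the sets cover all of $\R^{d+1}$ except the origin. We cover the origin with one additional set and apply the classical KKM lemma once. Apart from compactness and linear algebra, the argument rests only on Sperner's lemma.
\end{abstract}

\section{Introduction}

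A learning algorithm is list replicable if, on each data distribution, its output almost always falls in a short list of accurate hypotheses. Since this notion was introduced in~\cite{CMY,DPVV}, lower bounds on the length of the list have mostly been topological. One parametrizes a family of distributions by a sphere or a ball, and associates with each hypothesis the region on which it is a likely output. These regions form a cover, and a point lying in many of them is a distribution that needs a long list.

How much overlap can be forced depends on what is known about the regions. If one knows only that no region of the $d$-sphere contains an antipodal pair, then the answer is about $d/2$~\cite{ST,CCMY}. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT} observed that in several learning problems each region fits inside an open hemisphere, and proved that the answer then rises to $d+1$. This gave them tight bounds for VC classes and for large-margin half-spaces.

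We give a simpler proof of their covering theorem. It needs no partition of unity, no map between spheres, and no surjectivity argument. In place of the Borsuk--Ulam theorem it uses the more elementary lemma of Knaster, Kuratowski, and Mazurkiewicz (KKM)~\cite{KKM}.

\paragraph{Paper organization.}
Section~\ref{sec:prelims} fixes terminology. Section~\ref{sec:results} states the theorem and compares our argument with earlier ones. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:vc} recalls how the bound for VC classes follows.

\subsection{Preliminaries}\label{sec:prelims}

\paragraph{Geometric terminology.}
We write $\bbS^d$ for the unit sphere of $\R^{d+1}$. An \emph{open hemisphere} is a set $\{x\in\bbS^d:\inp{x}{v}<0\}$ with $v\neq0$. Note that in this convention $v$ points away from the hemisphere. We set $\conv\emptyset=\emptyset$ and $\lspan\emptyset=\{0\}$.

\paragraph{List replicability.}
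These notions are needed only for the application. Let $\cC\subseteq\{\pm1,\star\}^{\cX}$ be a partial concept class. A subset of $\cX$ is \emph{shattered} if every $\pm1$ labeling of it extends to a member of $\cC$, and the \emph{VC dimension} is the largest size of a shattered set. A distribution $\mu$ on $\cX\times\{\pm1\}$ is \emph{realizable} if each finite sample from it almost surely agrees with a member of $\cC$. The \emph{loss} of a hypothesis $h\in\{\pm1\}^{\cX}$ is $\loss_\mu(h)\coloneqq\mu\{(x,y):h(x)\neq y\}$.

\begin{definition}[\cite{CMY,DPVV}]
A possibly randomized rule $\cA$ from samples to hypotheses is an \emph{$(\epsilon,L)$-list replicable learner} for $\cC$ if each $\delta>0$ admits a sample size $n$ with the following property. Every realizable $\mu$ has a list of at most $L$ hypotheses, all of loss at most $\epsilon$, that contains $\cA(S)$ with probability at least $1-\delta$ when $S\sim\mu^n$.
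\end{definition}

\section{Main Results}\label{sec:results}

\subsection{Sphere covering via the KKM lemma}

Our contribution is a new proof of the following statement.

\begin{theorem}[{\cite[Theorem 2.1]{BHHLT}}]\label{thm:cover}
If open sets $A_1,\dots,A_m$ cover $\bbS^d$ and each is a subset of an open hemisphere, then some point belongs to at least $d+1$ of them.
\end{theorem}

The proof in~\cite{BHHLT} has three stages. It first averages the poles of the hemispheres against a partition of unity and normalizes, obtaining a continuous map $\bbS^d\to\bbS^d$. It then shows that this map is onto, by composing with a stereographic projection and applying the Borsuk--Ulam theorem. Finally, it shows that the image would have measure zero if no $d+1$ sets met.

We keep two elementary observations from that proof: the poles of overlapping sets have a convex hull that avoids the origin, and finitely many proper subspaces cannot fill the space. We use them to write down one more open set, and the KKM lemma then gives a contradiction at once. The first two stages disappear, and the third shrinks to the choice of one vector.

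The KKM lemma is a consequence of the Borsuk--Ulam theorem~\cite{SS}, but it follows in a few lines from Sperner's lemma, and we include those lines. Some input of this kind is to be expected, since Theorem~\ref{thm:cover} implies that $\bbS^d$ has covering dimension at least $d$.

Several other arguments are related. N\'emeth~\cite{Nem} treated covers by exactly $d+2$ closed subsets of open hemispheres, using induction on $d$ and a variant of Sperner's lemma. Labeling the sets of a cover by vectors is standard in work on Shapley's KKMS theorem and the Gale--Nikaido--Debreu lemma; see, for example,~\cite{KY,Mus}. In that tradition, Bludov~\cite[Theorem 7 and the comment after it]{Blu} proves an intersection theorem for covers of a ball under a sign condition like ours, by means of partitions of unity and degree. The step that we have not seen elsewhere is the reduction to the plain KKM lemma through the additional set $C_0$ of Section~\ref{sec:proof}.

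\subsection{List replicability of VC classes}

The lower bounds of~\cite{BHHLT} use Theorem~\ref{thm:cover} only through its statement, so the Borsuk--Ulam theorem can be replaced by Sperner's lemma in their proofs. We illustrate this with the first of them.

\begin{atheorem}[{\cite[Theorem A]{BHHLT}}]\label{thm:vc}
Let $\epsilon<1/2$. Every $(\epsilon,L)$-list replicable learner for a partial concept class of VC dimension $d$ has $L\geq d$.
\end{atheorem}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:proof}

\begin{coveragain}
If open sets $A_1,\dots,A_m$ cover $\bbS^d$ and each is a subset of an open hemisphere, then some point belongs to at least $d+1$ of them.
\end{coveragain}

Our one tool is the KKM lemma, stated for the open complements of the usual closed sets. This formulation is due to Fan~\cite{Fan61,Fan84}.

\begin{lemma}[KKM~\cite{KKM}]\label{lem:kkm}
Let $C_0,\dots,C_m$ be open sets covering $\R^n$, and let $v_0,\dots,v_m\in\R^n$ be arbitrary. Then some point $x$ satisfies $x\in\conv\{v_i:x\in C_i\}$.
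\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Choose $v_1,\dots,v_m$ with $\inp{x}{v_i}<0$ for all $x\in A_i$. The open cones $C_i\coloneqq\{tx:t>0,\ x\in A_i\}$ cover $\R^{d+1}\setminus\{0\}$. For $x\in\R^{d+1}$, let $V(x)\coloneqq\{v_i:1\leq i\leq m,\ x\in C_i\}$. Every vector in $\conv V(x)$ has negative inner product with $x$, so
\begin{equation}\label{eq:avoid}
\conv V(x)\text{ contains neither $0$ nor $x$.}
\end{equation}

Suppose that no $d+1$ of the $A_i$ meet. Then each of the finitely many sets $V(x)$ spans a proper subspace of $\R^{d+1}$. Pick $v_0$ outside all these subspaces, and put
\[
C_0\coloneqq\R^{d+1}\setminus\bigcup_{x\in\R^{d+1}}\conv\bigl(V(x)\cup\{v_0\}\bigr).
\]
This set is open, since only finitely many polytopes are removed. It also contains $0$: a convex combination of $V(x)\cup\{v_0\}$ equal to $0$ would give no weight to $v_0\notin\lspan V(x)$, contrary to~\eqref{eq:avoid}.

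Thus $C_0,\dots,C_m$ cover $\R^{d+1}$, and Lemma~\ref{lem:kkm} gives a point
\[
x\in\conv\{v_i:0\leq i\leq m,\ x\in C_i\}.
\]
This hull lies in $\conv(V(x)\cup\{v_0\})$, so $x\notin C_0$. But then the hull is just $\conv V(x)$, and it contains $x$, contrary to~\eqref{eq:avoid}.
\end{proof}

For completeness, we recall the standard derivation of Lemma~\ref{lem:kkm}. Let $\Delta$ be the simplex of vectors $\lambda=(\lambda_0,\dots,\lambda_m)$ with nonnegative entries summing to $1$. Sperner's lemma~\cite{Spe} says that if each vertex $\lambda$ of a triangulation of $\Delta$ is labeled by an index $i$ with $\lambda_i>0$, then some simplex of the triangulation carries all $m+1$ labels.

\begin{proof}[Proof of Lemma~\ref{lem:kkm}]
Put $x(\lambda)\coloneqq\sum_i\lambda_iv_i$. If the lemma fails, then every $\lambda\in\Delta$ can be labeled by an index $i$ with $\lambda_i>0$ and $x(\lambda)\notin C_i$. By compactness, each simplex of a sufficiently fine triangulation is mapped into a single set $C_j$. That simplex misses the label $j$, so no simplex carries all labels. This contradicts Sperner's lemma.
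\end{proof}

\begin{remark}
The contradiction used only that no $V(x)$ spans $\R^{d+1}$. Hence the $d+1$ overlapping sets can be chosen so that their vectors $v_i$ are linearly independent. The number $d+1$ cannot be increased. The $d+2$ open hemispheres centered at the vertices of an inscribed regular simplex cover $\bbS^d$, and no point lies in all of them because the vertices sum to zero.
\end{remark}

\section{Proof of Theorem~\ref{thm:vc}}\label{sec:vc}

\begin{vcagain}
Let $\epsilon<1/2$. Every $(\epsilon,L)$-list replicable learner for a partial concept class of VC dimension $d$ has $L\geq d$.
\end{vcagain}

The reduction below is a condensed form of the one in~\cite[Sections 4 and 5]{BHHLT}.

\begin{proof}
We may assume that $d\geq1$ and that $[d]=\{1,\dots,d\}$ is shattered. For $w\in\bbS^{d-1}$, let $\mu_w$ give mass $\max(yw_j,0)/\|w\|_1$ to $(j,y)\in[d]\times\{\pm1\}$. Each $j$ receives at most one label, so $\mu_w$ is realizable. If a hypothesis $h$ restricts to $s\in\{\pm1\}^d$ on $[d]$, then
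\begin{equation}\label{eq:loss}
\loss_{\mu_w}(h)=\frac12-\frac{\inp{s}{w}}{2\|w\|_1}.
\end{equation}

Let $\cA$ be the learner and let $n$ be its sample size for $\delta\coloneqq1/(L+2)$. For $s\in\{\pm1\}^d$, define
\[
A_s\coloneqq\Bigl\{w\in\bbS^{d-1}:\ \mathbb{P}_{S\sim\mu_w^n}\bigl[\cA(S)|_{[d]}=s\bigr]>\delta\Bigr\}.
\]
These sets are open, because the probability is a polynomial in the masses of $\mu_w$. They cover the sphere, because some hypothesis on the list of $\mu_w$ is output with probability at least $(1-\delta)/L>\delta$.

Outputs off the list have total probability at most $\delta$. So if $w\in A_s$, then $s$ is the restriction of a hypothesis on the list of $\mu_w$. It follows that $w$ lies in at most $L$ of the sets. It also follows, by~\eqref{eq:loss} and $\epsilon<1/2$, that $A_s$ lies in the open hemisphere $\{w:\inp{s}{w}>0\}$. Theorem~\ref{thm:cover}, applied to $\bbS^{d-1}$, now gives $L\geq d$.
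\end{proof}

\end{document}
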